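# The capacity of monitored circuits with incoherent gates, with and without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelly *et al.* introduced a game in which Alice protects a quantum diary from Eve's Pauli measurements, using gates that cannot create superposition in the $X$ basis. For random CNOT gates they found that the diary is lost once more than half of the measurements are of $X$. We determine how much better Alice can do in a turn-based version of this game. In each round Eve measures each qubit independently with probability $p_m$, and a measurement is of $Y$ or $Z$ with probability $q$. Alice's circuits between turns may have any depth. Her initial encoding and final decoding are unrestricted, and the decoder knows the measurement record. For $q\le 1/2$, we prove that the long-time capacity per qubit is exactly $(1-p_m)q/(1-q)$ if her incoherent operations may depend on the record. It is exactly $2(1-p_m)q^2/(1-q)$ if she must fix an incoherent Clifford circuit in advance. Both rates are approached with exponentially long lifetimes. No incoherent unitary circuit fixed in advance, Clifford or not, exceeds $4(1-p_m)q^2$. Thus Alice can win for every $q>0$, and giving up feedback costs her a factor of order $q$.

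## I. Introduction

A monitored circuit can act as a quantum memory when its gates hide information faster than its measurements reveal it [2,3]. Measurements also consume superposition. If the gates are classical in some basis, the superposition lost in that basis can only be replaced by the measurements themselves.

Kelly, Poschinger, Schmidt-Kaler, Fisher and Marino [1] studied this situation as a game. Alice applies CNOT gates to protect a quantum diary. Eve measures single qubits in the $X$, $Y$ or $Z$ basis, with probabilities $p_x,p_y,p_z$. Using a random walk for the coherence, together with simulations, they found that random CNOTs protect the diary only in the region

$$p_y>|p_x-p_z|,\qquad\text{equivalently}\qquad \max(p_x,p_z)<\tfrac12 . \tag{1}$$

Outside it they found two classical phases with zero capacity.

In this article we ask how much of this loss is due to the lack of coherence-generating gates, and how much to Alice's random play. We answer by optimizing over her strategies in a turn-based game, where she may apply circuits of any depth between rounds of measurements.

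### A. Optimal strategies in the information game

Let $p=p_x$ and $q=1-p$, and let $p_m$ be the probability that a given qubit is measured in a round. With unrestricted gates the capacity per qubit is $1-p_m$. The table gives the fraction of this capacity that remains when $p\ge1/2$ and Alice cannot generate $X$ coherence between encoding and decoding.

| Alice's operations | May depend on the record? | Fraction of the capacity | Result |
|---|---|---|---|
| Incoherent operations | Yes | $q/p$ | Theorem 1 |
| Incoherent Clifford unitaries | No | $2q^2/p$ | Theorem 2 |
| Incoherent unitaries | No | between $2q^2/p$ and $4q^2$ | Theorem 3 |

For example, $(p_x,p_y,p_z)=(\tfrac23,\tfrac16,\tfrac16)$ lies well inside the $X$-classical phase of Ref. [1]. At this point a CNOT circuit fixed in advance can retain one third of the capacity, and feedback raises the fraction to one half.

The second row is our main result. The optimal circuit sets aside a reservoir of qubits that are only ever targets of CNOTs. Whenever Eve measures a reservoir qubit twice in a row in $Y$ or $Z$, she supplies one bit of coherence to the remaining qubits. Alice does not need to know where this happened. The matching upper bound comes from an inequality for the linear dependencies among Eve's $X$ outcomes, which holds for every incoherent Clifford circuit fixed in advance.

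### B. Relation to earlier work

The game, and the balance between measurements that create and destroy coherence, are due to Ref. [1]. That work also proves that a stabilizer state needs at least $M$ bits of coherence to withstand $M$ adversarial measurements. This constrains the coherence held at one time, but does not determine a rate.

Tan, Omkar and Jeong [5] gave an error correction protocol that consumes coherence. Shaya and Baghali Khanian [6] recently studied the capacities of memoryless channels with incoherent encoders or decoders. Their setting complements ours, which restricts the operations during storage. We know of no earlier capacity formula for the present game.

Several ingredients have precedents. Using noise on spare qubits to supply a resource is the idea of the quantum refrigerator [7]. Monitored classical gates have been analyzed through bit strings [8], and Clifford measurement records through linear codes [9,10]. Our upper bounds use the monotonicity of the coherence rank [11], the argument behind Han's inequality [12], and the extrinsic information of erasure coding [13].

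Section II defines the game and states the theorems. Section III gives Alice's strategies, and Section IV proves the upper bounds. The appendices contain the remaining proofs.

## II. Incoherent strategies in monitored dynamics

### A. Incoherent operations

Write $|\xi\rangle$, with $\xi\in\mathbb F_2^L$, for the $X$ basis of $L$ qubits. An operation is *incoherent* if each of its Kraus operators maps every basis state to a multiple of a basis state [4].

An incoherent unitary is a permutation of the basis with phases. If it is also Clifford, it maps diagonal Pauli operators to diagonal Pauli operators, so the permutation is affine. A CNOT with control $i$ and target $j$ acts as $\xi_i\to\xi_i+\xi_j$, and CNOTs generate all invertible linear maps. Logarithms are to base two.

### B. The game and its capacities

Fix $0<p_m<1$. Alice encodes $k$ qubits into $L$ qubits in any way she likes. There follow $T$ rounds, each with two steps.

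1. Alice applies an operation from her allowed class to the $L$ qubits.
2. Eve measures each qubit independently with probability $p_m$, choosing $X$, $Y$ or $Z$ with probabilities $p_x,p_y,p_z$.

Alice has no other quantum memory. The *record* lists the positions, bases and outcomes of the measurements, together with Alice's own outcomes and random choices. After round $T$ she applies any decoder that depends on the record. Let $F$ be the entanglement fidelity, averaged over records.

A strategy *has feedback* if Alice's operations may depend on the record so far. A *fixed circuit* is a sequence of unitaries chosen, possibly at random, before the game starts.

The *capacity* of a class of strategies is the supremum of $\liminf k/L$ over sequences with $L\to\infty$, $T\to\infty$ and $F\to1$. The time $T$ may grow arbitrarily slowly. As above, $p=p_x$ and $q=1-p$. The minima below equal $1$ when $p=0$.

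**Theorem 1.** *The capacity of incoherent operations with feedback is*
$$Q_{\rm fb}=(1-p_m)\min\{1,\;q/p\}.$$

**Theorem 2.** *The capacity of fixed incoherent Clifford circuits is*
$$Q_{\rm Cl}=(1-p_m)\min\{1,\;2q^2/p\}.$$

**Theorem 3.** *The capacity $Q_{\rm U}$ of fixed incoherent unitary circuits satisfies*
$$Q_{\rm Cl}\le Q_{\rm U}\le(1-p_m)\min\{1,\;4q^2\}.$$

The proofs of Theorems 1 and 2 give two further statements.

- For every rate below capacity there is a $c>0$ such that, for large $L$, the diary is recovered exactly after $\lfloor e^{cL}\rfloor$ rounds with probability at least $1-e^{-cL}$.
- If Alice has only CNOT gates and $p_y>0$, both formulas hold with $p=\max(p_x,p_z)$ and $q=1-p$.

## III. Alice collects coherence from Eve

### A. One-way gates

Divide a register into a *block* $B$ and a set $\Lambda$. A *one-way gate* is a linear map

$$(\xi_B,\xi_\Lambda)\mapsto(M\xi_B+A\xi_\Lambda,\ \xi_\Lambda), \tag{2}$$

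with $M$ invertible. It is a CNOT circuit in which the qubits of $\Lambda$ occur only as targets. It commutes with $X_j$ for every $j\in\Lambda$.

Write Pauli operators as $X^aZ^b$, ignoring phases. Call a stabilizer code *good* if each of its nonidentity stabilizers has $a_B\neq0$ and $b\ne0$. Call a measurement *harmless* if, for every outcome, it acts on the code as a multiple of an isometry.

Consider the following round, with $|B|\ge2$. A set $O\subseteq B\cup\Lambda$ holds a good code with $k$ logical qubits. Each other qubit is *fresh*, meaning that it is in an eigenstate of $X$, $Y$ or $Z$. A uniformly random one-way gate is applied. Prescribed qubits are then measured in prescribed Pauli bases, leaving a set $O'$ unmeasured.

Assume that no qubit of $\Lambda$ is fresh in the $X$ basis or measured in the $X$ basis. Let $f_x,f_y,f_z$ count the fresh qubits by basis, and let $m_x,m_y,m_z$ count the measured ones. In both counts, *qubits of $\Lambda$ are always counted under $z$*.

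**Lemma 4.** *Suppose that $\Delta\ge0$ and*
$$|O'\cap\Lambda|+\Delta\le k\le|O'|-\Delta, \tag{3}$$
$$f_x+\Delta\le m_y+m_z,\qquad f_z+\Delta\le m_x+m_y. \tag{4}$$
*Then, with probability at least $1-32\cdot2^{-\Delta}$, the measurement is harmless and leaves a good code on $O'$.*

The next lemma provides the first good code.

**Lemma 5.** *Take a uniformly random stabilizer code with $k$ logical qubits on a set containing $O'$, and measure $X$ on its qubits outside $O'$. If Eq. (3) holds, then with probability at least $1-3\cdot2^{-\Delta}$ the measurement is harmless and leaves a good code on $O'$.*

Both lemmas are proved in Appendix A.

In our applications, every count in Eqs. (3) and (4) is a sum of at most $L$ independent bounded variables. Suppose the inequalities hold for the means, with a margin proportional to $L$. By Hoeffding's inequality they then hold in a given round with $\Delta=\Omega(L)$, except with probability $e^{-\Omega(L)}$. A union bound over rounds gives the exponential lifetime. It therefore suffices to check the means.

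In the next two subsections we assume $p_x\ge1/2$ and $p_y>0$.

### B. Alice protects a diary with feedback

Alice keeps the diary in a block of $\beta L$ qubits, with $\beta>q$, and takes $\Lambda=\emptyset$. In each round she applies a uniformly random invertible linear map to the block.

After Eve's turn, she takes each qubit outside the block that was just measured in $Y$ or $Z$, and swaps it with a block qubit just measured in $X$. There are enough of the latter, except with exponentially small probability, because $\beta p>(1-\beta)q$.

To start, she simulates a round $0$, including its swaps. She prepares the fresh qubits accordingly and encodes on the unmeasured block qubits using Lemma 5. The other qubits start in product states.

In units of $p_mL$, the mean counts are

$$(f_x,f_y,f_z)=(\beta-q,\;p_y,\;p_z),\qquad (m_x,m_y,m_z)=\beta\,(p_x,p_y,p_z).$$

Equation (4) becomes

$$\frac{p_z}{1-p_z}<\beta<\frac qp .$$

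Since $p_z<q$ and $q<q/p\le 1$, every $\beta$ slightly below $q/p$ is allowed. Equation (3) permits any positive rate below $(1-p_m)\beta$. This gives the rate in Theorem 1.

### C. Alice protects a diary without feedback

Now Alice fixes a block $B$ of $\beta L$ qubits and calls the other qubits the *reservoir*. In every round she applies an independent, uniformly random gate of the form (2), with the whole reservoir in place of $\Lambda$.

For the analysis, extend Eve's choices of positions and bases independently to all integer rounds. The encoder samples the fictitious rounds $t\le0$, and the decoder samples the rounds $t>T$. We condition on all these choices. They are independent of the gates.

The history of a reservoir qubit divides into intervals between consecutive measurements. Call an interval *live* if neither of its endpoints is an $X$ measurement, and *dead* otherwise.

**Dead intervals can be removed.** Since $X_j$ commutes with all the gates, an $X$ measurement at the end of an interval can be moved to its beginning without changing any Kraus operator. If that measurement is a fictitious one after round $T$, we let the decoder perform it. Thus the qubit can be taken to be in an $X$ eigenstate throughout a dead interval.

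Its only effect on the other qubits is then a Pauli operator determined by the record. What remains of each gate is a uniformly random one-way gate on $B\cup\Lambda$, where $\Lambda$ is the set of qubits that are currently live. A qubit enters $\Lambda$ in a $Y$ or $Z$ eigenstate and leaves it through a $Y$ or $Z$ measurement. This is the setting of Lemma 4.

**The initial state.** The encoder prepares each qubit measured in round $0$ in an eigenstate of the measured operator. It also prepares an $X$ eigenstate on each reservoir qubit whose most recent measurement was of $X$. On all remaining qubits it uses a uniformly random stabilizer code. Some of these qubits are in dead intervals, and their $X$ measurements are moved to just after the encoding. Lemma 5 applies to these measurements.

**The rate.** In a given round, a reservoir qubit starts a live interval with probability $p_mq^2$, and ends one with the same probability. It is live and unmeasured with probability $(1-p_m)q^2$. Put

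$$\kappa=\frac{(1-\beta)q^2}{\beta}.$$

The vectors $(f_x,f_y,f_z)$ and $(m_x,m_y,m_z)$ both have mean $\beta p_mL\,(p_x,\,p_y,\,p_z+\kappa)$. Equation (4) becomes

$$p_y>|p_x-p_z-\kappa|. \tag{5}$$

This is the condition (1) of Ref. [1], with the reservoir acting as an extra source of $Z$ measurements. Equation (3) permits any rate slightly below

$$(1-p_m)\left[\beta+(1-\beta)q^2\right], \tag{6}$$

and smaller rates follow by using a subcode.

Since $p_y>0$, Eq. (5) holds for $\kappa$ slightly above $p-q$. This corresponds to $\beta$ slightly below $q^2/p^2$. At $\beta=q^2/p^2$, the bracket in Eq. (6) equals

$$q^2+\frac{q^2(1-q^2)}{p^2}=\frac{2q^2}{p}.$$

This gives the rate in Theorem 2.

### D. The remaining measurement probabilities

If $\max(p_x,p_z)<1/2$, then Eq. (5) holds with $\beta=1$, and the rate approaches $1-p_m$. If $p_z\ge1/2$ and $p_y>0$, conjugate the whole game by Hadamard gates. This exchanges $X$ and $Z$ and maps CNOT circuits to CNOT circuits. We have now obtained the stated CNOT rates for all $p_y>0$.

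For Theorems 1 and 2, Alice may also use the incoherent Clifford gate $e^{i\pi X/4}$. Conjugating Eve's turn by this gate on every qubit exchanges $Y$ and $Z$, so we may assume $p_y\ge p_z$. If $q>0$, then $p_y>0$ and $p_z\le1/2$, and the cases above apply. If $q=0$, the claimed rates are zero. This completes the lower bounds.

## IV. Limits on Alice's strategies

### A. Reduction to classical bits

A *slot* $e=(t,i)$ is qubit $i$ during Eve's turn in round $t$. We order slots lexicographically. Each slot has an independent label:

- *read*, if Eve measures $X$, with probability $\lambda=p_mp$;
- *refresh*, if she measures $Y$ or $Z$, with probability $\mu=p_mq$;
- *idle*, with probability $1-p_m$.

Since $F$ is an average, we may assume that the initial state of the system and its reference is pure, and that a fixed circuit is deterministic. We place no other condition on that state.

Fix a round $t$. In the *probed game*, the idle qubits of that round are also measured in the $X$ basis, with result $y_t$.

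**Lemma 6.** *Let $\Gamma$ be either*

*(a) the record through round $t$, for any strategy; or*

*(b) the positions and bases of all of Eve's measurements, together with all her $X$ outcomes, for a fixed incoherent unitary circuit.*

*Then, for $0<j<k$,*
$$\sqrt F\le2^{-j/2}+\sqrt{\frac{H(y_t|\Gamma)}{k-j}},$$
*where $F$ refers to the original game and the entropy to the probed game.*

The proof is in Appendix B. For a sequence with positive rate and $F\to1$, the choice $j=\sqrt k$ gives

$$k\le(1+o(1))\,\frac1T\sum_{t=1}^TH(y_t|\Gamma). \tag{7}$$

We always have $H(y_t|\Gamma)\le(1-p_m)L$, which proves the upper bounds for $p\le1/2$. From now on, $p>1/2$. For CNOT circuits, all the bounds also hold with $X$ and $Z$ exchanged.

For a fixed incoherent circuit, with the $Y$ and $Z$ outcomes ignored, the diagonal of the density matrix follows a classical process. Gates permute the strings $\xi$, a read reveals one bit, and a refresh adds a new uniform random bit to $\xi_i$. The entropy in case (b) can be computed in this process. We write $v_e$ for the value of bit $i$ just before slot $e=(t,i)$.

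### B. Strategies with feedback

Let $\Phi$ be the number of $X$ basis strings that have nonzero probability, given the record. Then $0\le\log\Phi\le L$. An incoherent Kraus operator cannot increase $\Phi$, and a $Y$ or $Z$ measurement at most doubles it.

Within a round, perform the $X$ measurements first. Let $S$ be the set of read qubits and $U$ the set of idle qubits. Let $H_t$ denote entropy under the $X$ basis distribution just before Eve's turn, given the record so far.

The outcomes $\sigma$ on $S$ partition the support, so $\sum_\sigma\Phi_\sigma=\Phi$. Gibbs' inequality gives $\mathbb E_\sigma\log\Phi_\sigma\le\log\Phi-H_t(\xi_S)$. Summing over rounds,

$$\sum_t\mathbb E\,H_t(\xi_S)\le L+\mu LT. \tag{8}$$

The chain rule gives

$$H_t(\xi_S)\ge\sum_{i\in S}H_t(\xi_i|\xi_{S\setminus i}),\qquad H_t(\xi_U|\xi_S)\le\sum_{i\in U}H_t(\xi_i|\xi_{S\setminus i}).$$

The label of $i$ is independent of $S\setminus i$ and of the state before Eve's turn. Conditioning further on this round's $Y$ and $Z$ outcomes can only lower an entropy. Hence, in case (a),

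$$H(y_t|\Gamma)\le\mathbb E\,H_t(\xi_U|\xi_S)\le\frac{1-p_m}{\lambda}\,\mathbb E\,H_t(\xi_S).$$

Equations (7) and (8) now give

$$\frac kL\le(1+o(1))(1-p_m)\left(\frac qp+\frac1{\lambda T}\right).$$

This completes the proof of Theorem 1. $\square$

### C. Fixed Clifford circuits

For a Clifford circuit the classical process is affine. We drop the known constants and regard each $v_e$ as a linear form in the initial bits and the bits added by refreshes.

- A slot $e$ is *frozen* if $v_e$ lies in the span of the $v_s$ over reads $s<e$.
- A slot $e$ is *determined* if $v_e$ lies in the span of the $v_s$ over all reads $s\ne e$.

Let $D$ be the set of frozen reads and $N$ the set of determined reads, so that $D\subseteq N$. A read belongs to $N$ exactly when it occurs in some linear relation among the reads.

A shortage of coherence forces many reads to be frozen. The next lemma shows that, without feedback, a further number of reads must be determined with the help of later ones.

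**Lemma 7.** *For every fixed incoherent Clifford circuit,*
$$\mathbb E|N|\ge(1+q)\,\mathbb E|D|.$$

*Proof.* Call a frozen slot $e$ *robust* if $v_e$ stays in the span of the earlier reads when any one of them is omitted. Otherwise call it *fragile*. We prove two inequalities that hold for every choice of labels.

*First, $|N\setminus D|$ is at least the number of fragile reads.*

For a fragile read $e$, choose an earlier read $s(e)$ whose omission removes $v_e$ from the span. Every expression for $v_e$ in terms of earlier reads uses $s(e)$, so $s(e)\in N$.

Omitting $s(e)$ shrinks the span, so $v_{s(e)}$ is not spanned by the other reads before $e$. In particular, $s(e)\notin D$.

Suppose that $s(e)=s(e')$ for fragile reads $e<e'$. The expression for $v_e$ then writes $v_{s(e')}$ in terms of other reads before $e'$. This contradicts the previous paragraph, applied to $e'$. Hence $e\mapsto s(e)$ is an injection into $N\setminus D$.

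*Second, $|N\setminus D|$ is at least the number of robust refreshes.*

Go through the slots in order. Let $C$ be the span of the $L$ current bits, which are always linearly independent forms. Let $\Sigma$ be the span of the $v_s$ over those $s\in N$ that have already occurred. We follow $\dim(C\cap\Sigma)$, which starts at zero.

Gates, idle slots and reads outside $N$ change neither space. A read in $N\setminus D$ raises the dimension by at most one. A read in $D$ is a sum of earlier reads. These all occur in a relation and so belong to $N$, and therefore $\Sigma$ does not change.

At a refresh $e=(t,i)$, the new random bit does not occur in $\Sigma$. Thus $C\cap\Sigma$ is replaced by its intersection with the span of the other $L-1$ current bits. The dimension cannot rise, and it falls by one if $v_e\in\Sigma$.

Suppose that $e$ is robust, and write $v_e$ as a sum of earlier reads. For each read $s$ in this sum there is another expression for $v_e$ that avoids $s$. Adding the two expressions gives a relation containing $s$, so $s\in N$. Hence $v_e\in\Sigma$, and the dimension falls. Since the dimension is never negative, the second inequality follows.

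*Averaging.* Let $n_{\rm rob}$ and $n_{\rm fr}$ be the expected numbers of robust and fragile slots, with any label. Whether a slot is robust or fragile depends only on earlier labels, so it is independent of the slot's own label. Therefore

$$\mathbb E|N\setminus D|\ge\lambda n_{\rm fr},\qquad \mathbb E|N\setminus D|\ge\mu n_{\rm rob},\qquad \mathbb E|D|=\lambda(n_{\rm rob}+n_{\rm fr}).$$

Multiply the first inequality by $\mu$ and the second by $\lambda$, and add. This gives $(\lambda+\mu)\,\mathbb E|N\setminus D|\ge\mu\,\mathbb E|D|$. Since $\mu/(\lambda+\mu)=q$, the lemma follows. $\square$

The reads outside $D$ are linearly independent. Their number is at most the number of variables, which is $L$ plus the number of refreshes. Thus

$$\mathbb E|D|\ge(\lambda-\mu)LT-L.$$

By Lemma 7, the expected number of undetermined reads is at most

$$\lambda LT-(1+q)\big[(\lambda-\mu)LT-L\big]\le2p_mq^2LT+2L, \tag{9}$$

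where we used $p-(1+q)(p-q)=2q^2$.

Because the circuit is fixed, changing the label of one slot from read to idle changes no linear form. It also does not change whether that slot is determined. The expected number of undetermined idle slots is therefore $(1-p_m)/\lambda$ times the expected number of undetermined reads.

In case (b) of Lemma 6, a determined idle bit is a function of $\Gamma$, and every other idle bit contributes at most one bit of entropy. Equations (7) and (9) give

$$\frac kL\le(1+o(1))(1-p_m)\left(\frac{2q^2}{p}+\frac2{\lambda T}\right).$$

This completes the proof of Theorem 2. $\square$

### D. Fixed circuits with non-Clifford gates

Toffoli gates make the classical process nonlinear, and Lemma 7 no longer applies. We instead divide the reads at random into two groups. The first group already reveals most of the randomness supplied by the refreshes, so little entropy is left for the second. An idle slot is as predictable from the other reads as a read in the second group. Appendix C carries out this argument and proves Theorem 3.

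## V. Discussion and outlook

The boundary $p_x=1/2$ found in Ref. [1] keeps a meaning under optimal play. It is exactly where the lack of $X$-coherence-generating gates begins to reduce the capacity. Beyond it the capacity falls continuously, and it vanishes only at $p_x=1$.

For $0<q<1/2$ we have $4q^2<q/p$. Throughout this range, feedback therefore beats every fixed incoherent unitary circuit. The optimal feedback uses only the positions and bases of the latest measurements, and never their outcomes.

### A. Locality

The upper bounds hold for any geometry and any circuit depth. The constructions use linear maps on many qubits, but they can be confined to short segments of a chain.

Cut the chain into cells of $C\log L$ qubits and run the strategy in each cell separately. A cell fails in a given round with probability $L^{-\Omega(C)}$. For any prescribed polynomial lifetime, a large enough constant $C$ therefore gives the same rates. Every invertible linear map on $n$ wires has a nearest-neighbor CNOT circuit of depth $O(n)$ [15]. Each of Alice's turns then has depth $O(\log L)$.

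### B. Open questions

We have not determined $Q_{\rm U}$ exactly. Our bounds differ by a factor $2p\le2$. The proof of Lemma 7 uses an intersection of subspaces, for which we have no entropic substitute, so non-Clifford gates might raise the constant.

We have also not determined the capacity for CNOTs alone on the line $p_y=0$, where Eq. (5) has no solution, or for local circuits of constant depth per round.

## Appendix A: Stabilizer codes under one-way gates

### 1. Orbits of Pauli operators

Let $n=|B|$ and $w=n+|\Lambda|$. The gate (2) maps $X^aZ^b$ to $X^{a'}Z^{b'}$, where

$$a'_B=M^{-\mathsf T}a_B,\qquad a'_\Lambda=a_\Lambda+A^{\mathsf T}a'_B,\qquad b'_B=Mb_B+Ab_\Lambda,\qquad b'_\Lambda=b_\Lambda .$$

One-way gates form a group, so the image under a uniformly random gate is uniform on an orbit. There are four cases.

- *Type $X$* ($a_B\ne0$, $b=0$). The vector $a'$ is uniform subject to $a'_B\neq0$. Each value has probability at most $2\cdot2^{-w}$.
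- *Type $Z$* ($a_B=0$, $b\ne0$). Only $b_B$ changes. It becomes uniform on all vectors or on all nonzero vectors. Each value has probability at most $2\cdot2^{-n}$.
- *Mixed* ($a_B\ne0$, $b\ne0$). Each value of $(a',b'_B)$ has probability at most $8\cdot2^{-w-n}$.
- *Invariant* ($a_B=0$, $b=0$). These are the $X$ strings on $\Lambda$, and they do not change.

To verify the mixed case, first move $a$ to the first unit vector of $B$. The gates that fix this vector are those that fix $\xi_1$. They can take the other $n-1$ coordinates of $b_B$ to any nonzero value. The orbit therefore has at least
$$(2^n-1)\,2^{|\Lambda|}\,(2^{n-1}-1)\ge2^{w+n}/8$$
elements.

### 2. Proof of Lemma 4

Let $\mathcal S$ be the stabilizer group before the gate, including the stabilizers of the fresh qubits. It has dimension $w-k$. Let $\mathcal S^\perp$ be the group of Pauli operators that commute with it.

Let $\mathcal M$ be the group generated by the $m=m_x+m_y+m_z$ measured operators. Put $u=|O'\cap\Lambda|$ and $m_\Lambda=|\Lambda|-u$. Note that $w=|O'|+m$.

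The code on $O$ is good, so any element of $\mathcal S$ with $b=0$ or $a_B=0$ is supported on fresh qubits. Consequently:

- the subgroup of $\mathcal S$ with $b=0$ has dimension $f_x$;
- the subgroup with $a_B=0$ has dimension $f_z$;
- $\mathcal S$ contains no nonidentity $X$ string on $\Lambda$.

**The measurement is harmless.** It suffices that no nonidentity element of $\mathcal S^\perp$ is mapped into $\mathcal M$. Every nonidentity element of $\mathcal M$ then anticommutes with a stabilizer of the transformed code. Its projector $P$ therefore satisfies $P\Pi P=2^{-m}P$ for each outcome projector $\Pi$.

We count the relevant elements of $\mathcal S^\perp$ using the identity

$$\dim(\mathcal S^\perp\cap W)=\dim W-(w-k)+\dim(\mathcal S\cap W^\perp), \tag{10}$$

which holds for every subspace $W$ of Pauli operators.

A mixed operator can reach $\mathcal M$ only if $b=0$ on $O'\cap\Lambda$. This condition defines a subspace $W$ of dimension $2w-u$, and $W^\perp$ consists of the $X$ strings on $O'\cap\Lambda$. By Eq. (10), there are at most $2^{w+k-u}$ candidates. At most $2^{m-m_\Lambda}$ elements of $\mathcal M$ have a given $b_\Lambda$. The total probability is at most

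$$2^{w+k-u}\cdot2^{m-m_\Lambda}\cdot8\cdot2^{-w-n}=8\cdot2^{k-|O'|}.$$

For type $X$, take $W=W^\perp=\{b=0\}$. There are at most $2^{k+f_x}$ candidates, and $\mathcal M$ has $2^{m_x}$ elements with $b=0$. The total probability is at most

$$2\cdot2^{k+f_x+m_x-w}=2\cdot2^{k-|O'|}\,2^{f_x-m_y-m_z}.$$

An operator of type $Z$ can reach $\mathcal M$ only if its part on $\Lambda$ already belongs to $\mathcal M$. Together with $a_B=0$, this defines a subspace $W$ of dimension $w-u$, with $W^\perp\subseteq\{a_B=0\}$. There are at most $2^{k-u+f_z}$ candidates. The new $b_B$ must be supported on the $m_z-m_\Lambda$ block qubits measured in $Z$. The total probability is at most

$$2\cdot2^{k-u+f_z}\,2^{m_z-m_\Lambda-n}=2\cdot2^{k-|O'|}\,2^{f_z-m_x-m_y}.$$

No nonidentity invariant operator lies in $\mathcal M$, because no qubit of $\Lambda$ is measured in $X$. By Eqs. (3) and (4), the three contributions sum to at most $12\cdot2^{-\Delta}$.

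**The new code is good.** Its stabilizers are the restrictions to $O'$ of those transformed stabilizers that commute with $\mathcal M$. It suffices to exclude every nonidentity element of $\mathcal S$ whose image commutes with $\mathcal M$ and has $a'=0$ or $b'=0$ on $O'\cap B$.

If $(a',b'_B)$ were uniform, commutation would impose $m$ independent binary conditions. These involve only measured qubits. The mixed elements of $\mathcal S$ therefore contribute at most

$$2^{w-k}\cdot8\cdot2^{-m}\cdot2\cdot2^{-(|O'|-u)}=16\cdot2^{u-k}.$$

The image of an element of type $X$ commutes with $\mathcal M$ with probability at most $2\cdot2^{-m_y-m_z}$. There are at most $2^{f_x}$ such elements. For type $Z$, the probability is at most $2\cdot2^{-m_x-m_y}$, and there are at most $2^{f_z}$ elements.

These contributions sum to at most $20\cdot2^{-\Delta}$. $\square$

### 3. Proof of Lemma 5

Let the random code have $w$ qubits. A given nonidentity Pauli operator lies in $\mathcal S^\perp$ with probability at most $2^{k-w}$, and in $\mathcal S$ with probability at most $2^{-k-w}$.

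The measured group has $2^{w-|O'|}$ elements. The measurement is therefore harmless except with probability $2^{k-|O'|}$.

At most $2\cdot2^{w+|O'\cap\Lambda|}$ Pauli operators commute with the measured group and have $a=0$ or $b=0$ on $O'\cap B$. The probability that a nonidentity one is a stabilizer is at most $2\cdot2^{|O'\cap\Lambda|-k}$. Equation (3) completes the proof. $\square$

## Appendix B: Proof of the fidelity bound

We prove Lemma 6. Let $\psi$ be the initial state of the system and reference. Let $K_\omega$ be the Kraus operator for the full record $\omega$, including the square root of the probability of Eve's choices.

Insert the projector $\Pi_y$ onto $y_t=y$ after round $t$:

$$K_\omega=\sum_yK_{\omega,y},\qquad K_{\omega,y}=K^{\rm fut}_\omega\,\Pi_y\,K^{\rm past}_\omega .$$

The $K_{\omega,y}$ are the Kraus operators of the probed game. Each has rank at most one, because every qubit is projected in round $t$.

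Fix the past record, and sum $K_\omega^{{\rm fut}\,\dagger}K^{\rm fut}_\omega$ over the futures consistent with $\Gamma$. In case (a) the sum is the identity.

In case (b) the sum is diagonal in the $X$ basis. Indeed, diagonal operators stay diagonal under conjugation by an incoherent unitary or an $X$ projector. They also stay diagonal under the maps $E\mapsto\tfrac12(E+Y_iEY_i)$ and $E\mapsto\tfrac12(E+Z_iEZ_i)$, which describe the other measurements summed over outcomes.

In either case, for $y\ne y'$,

$$\sum_{\omega\text{ consistent with }\Gamma}K_{\omega,y}^\dagger K_{\omega,y'}=0. \tag{11}$$

Let $\mathcal Y_\Gamma=\{y:\Pr(y|\Gamma)\ge2^{j-k}\}$. This set has at most $2^{k-j}$ elements. Write $K_\omega=K'_\omega+K''_\omega$, where $K'_\omega$ contains the terms with $y\in\mathcal Y_\Gamma$. By Eq. (11) and Markov's inequality,

$$\sum_\omega\|K'_\omega\psi\|^2\le1,\qquad \sum_\omega\|K''_\omega\psi\|^2=\Pr(y_t\notin\mathcal Y_\Gamma)\le\frac{H(y_t|\Gamma)}{k-j}.$$

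A unit vector of Schmidt rank $d$ has fidelity at most $d/2^k$ with $k$ Bell pairs after any channel on the system [14]. Each $K'_\omega\psi$ has Schmidt rank at most $2^{k-j}$, so these vectors together give fidelity at most $2^{-j}$.

For a fixed decoder, $\sqrt F$ is a seminorm of the family $(K_\omega\psi)_\omega$, bounded by its Euclidean norm. The triangle inequality proves the lemma. $\square$

## Appendix C: Proof of the bound for all fixed incoherent circuits

We prove the upper bound in Theorem 3 for $p>1/2$, using the classical process of Section IV A.

Mark reads independently, so that a slot is a marked read with probability $\lambda'=(\lambda-\mu)/2$. Then

$$\lambda'+\mu=\lambda-\lambda'=p_m/2 .$$

Let $\sigma'$ and $\sigma''$ be the outcomes of the marked and unmarked reads. Entropies below are computed with labels and marks fixed, and $\mathbb E$ averages over them. All outcomes are functions of the initial string and the refresh bits, so

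$$\mathbb E\,H(\sigma',\sigma'')\le L+\mu LT. \tag{12}$$

Let $\alpha_e$ be the entropy of $v_e$ given the earlier marked reads. It does not depend on the label or mark of $e$.

Consider the entropy of the current string given the marked reads so far. A marked read lowers it by $\alpha_e$, and a refresh raises it by at least $1-\alpha_e$. Gates and other slots leave it unchanged. Since it stays between $0$ and $L$,

$$\sum_e\mathbb E\big[\mu(1-\alpha_e)-\lambda'\alpha_e\big]\le L.$$

Using the chain rule and $\lambda'/(\lambda'+\mu)=1-2q$, we obtain

$$\mathbb E\,H(\sigma')=\lambda'\sum_e\mathbb E\,\alpha_e\ge(1-2q)\mu LT-L.$$

Subtracting this from Eq. (12) gives

$$\mathbb E\,H(\sigma''|\sigma')\le2p_mq^2LT+2L. \tag{13}$$

Let $h_e$ be the expected entropy of $v_e$ given all other reads, conditioned on $e$ being idle. Because the circuit is fixed, its value is the same conditioned on $e$ being an unmarked read. The chain rule gives, in case (b) of Lemma 6,

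$$\mathbb E\,H(\sigma''|\sigma')\ge\frac{p_m}{2}\sum_eh_e,\qquad \sum_tH(y_t|\Gamma)\le(1-p_m)\sum_eh_e .$$

Combining these with Eqs. (7) and (13),

$$\frac kL\le(1+o(1))(1-p_m)\left(4q^2+\frac4{p_mT}\right).\qquad\square$$
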